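# STABILITY OF GRADIENT DESCENT WITH TIME-VARYING PRECONDITIONERS: A SQUARE-ROOT EXPONENT AND A CRITICAL STEP SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With a fixed, well-conditioned preconditioner, gradient descent and SGD on a $\mu$-strongly convex regularized risk are $O(G/(\mu n))$-stable, where $G$ bounds the data gradients. We determine how much of this survives when the preconditioner varies, for $L$-smooth convex losses with $L_H$-Lipschitz Hessians. Our upper bounds cover every schedule with spectrum in $[1-\varepsilon,1+\varepsilon]$. Our lower bounds alternate between two data-independent diagonal matrices, for any small $\varepsilon$. Write $\kappa=L/\mu$ and $\Lambda=L_HD/\mu$, where $\mu D^2/2$ bounds the initial suboptimality. For deterministic updates and large $\kappa$, $\Lambda$ and $n$, worst-case stability deteriorates by the factor $\exp\Theta_\varepsilon\big(\kappa\log(1+\sqrt\Lambda/\kappa)\big)$, which is $\exp\Theta_\varepsilon(\sqrt\Lambda)$ when $\Lambda\le\kappa^2$. For stochastic updates with fixed $\varepsilon$, large fixed $\kappa$ and a step $\gamma$ below a small multiple of $1/L$, there is a transition at $\gamma\asymp\mu^3/(L_HG)^2$. Below it, long-term stability and the generalization gap are $O(1/n)$. Above it, neither vanishes with $n$ in the worst case, although our example for the gap needs exponential dimension.

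## 1 INTRODUCTION

A learning algorithm is stable if its output depends little on any single example, and stability implies a small expected generalization gap (Bousquet & Elisseeff, 2002). For gradient methods on convex losses, the usual proof finds a norm in which every step is nonexpansive (Hardt et al., 2016). A fixed preconditioner $P$ supplies one, namely $\|\cdot\|_{P^{-1}}$.

Anonymous (2026) refines this analysis using Lipschitz Hessians. In that work, the distance between two runs is an intrinsic term of size at most $2G/(\mu n)$, plus a transient that is polynomial in the problem constants, plus stochastic terms of order $1/n$. The preconditioner is fixed throughout. The authors propose extending the theory to adaptive methods, and name the dependence of the preconditioner on the data as the effect to be controlled.

We show that there is a second obstruction, present even when the preconditioner ignores the data, and we determine its size. We keep the assumptions of their regularized setting and only let $P$ depend on time. Our contributions are as follows.

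- **Deterministic updates.** For large $\kappa$, $\Lambda$ and $n$, the worst transient is $e^{\Theta(\mathcal E)}G/(\mu n)$ with $\mathcal E=\kappa\log(1+\sqrt\Lambda/\kappa)$. The constants depend only on $\varepsilon$. No polynomial bound on the transient therefore extends to schedules, even in dimension four.
- **Stochastic updates.** Fix $\varepsilon$ and a large $\kappa$. Long-term $O(1/n)$ stability holds for all schedules when $\gamma$ is below a small multiple of $\min\{1/L,\ \mu^3/(L_HG)^2\}$. For steps above a large multiple of $\mu^3/(L_HG)^2$, one example can keep two runs at time-averaged distance $\Omega(G\sqrt{\gamma/\mu})$, for every $n\ge2$ and in dimension three.
- **Generalization.** For large $n$, the same exponent (when $D\ge2G/\mu$) and the same transition (in exponential dimension) govern the expected generalization gap.

Section 2 gives the setting and Section 3 the stability results. Section 4 describes the construction behind all the lower bounds. Section 5 treats generalization, and Section 6 discusses earlier work. Proofs are in Appendices A to E.

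## 2 PRECONDITIONER SCHEDULES

Let $f(x,z)=\ell(x,z)+r(x)$ on $\mathbb R^d$. We assume the following throughout.

**A 2.1 (Regularizer).** $r$ is $C^2$ with $\mu I\preceq\nabla^2r\preceq L_rI$.

**A 2.2 (Data loss).** Each $\ell(\cdot,z)$ is $C^2$, with $0\preceq\nabla^2\ell\preceq L_\ell I$ and $\|\nabla\ell\|\le G$.

**A 2.3 (Hessians).** Each $\nabla^2f(\cdot,z)$ is $L_H$-Lipschitz in operator norm.

Put $L=L_r+L_\ell$ and $\kappa=L/\mu$. Two datasets $S,\widetilde S$ of size $n$ are neighbors if they differ only at one index $j$. Their losses are $f_i,\widetilde f_i$, their empirical risks are $F,\widetilde F$, and their minimizers are $x_\star,\widetilde x_\star$.

**Algorithms.** For $\varepsilon\in(0,1)$, an *$\varepsilon$-schedule* is a data-independent sequence of symmetric matrices with
$$(1-\varepsilon)I\preceq P_t\preceq(1+\varepsilon)I .$$
Up to scaling, this covers every sequence whose spectra stay in a compact subset of $(0,\infty)$. We always assume the step-size condition $0<\gamma\le1/((1+\varepsilon)L)$, and we study
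$$x_{t+1}=x_t-\gamma P_t\nabla F(x_t),\tag{PGD}$$
$$x_{t+1}=x_t-\gamma P_t\nabla f_{I_t}(x_t),\tag{PSGD}$$
where the $I_t$ are independent and uniform on $[n]$. The run $\widetilde x_t$ on $\widetilde S$ uses the same $x_0$ and the same indices. We write $\Delta_t=x_t-\widetilde x_t$.

**Alternating schedules.** The lower bounds use only
$$P_t=I+\varepsilon s_t\Sigma,\qquad s_t=(-1)^{\lfloor t/T\rfloor},\qquad \Sigma=\Sigma^\top,\quad\Sigma^2=I .$$
In an eigenbasis of $\Sigma$, each coordinate's learning rate switches between $\gamma(1+\varepsilon)$ and $\gamma(1-\varepsilon)$. We divide time into consecutive *phases* of $T$ steps and *periods* of $2T$ steps.

**Notation.** Set $a=1-\varepsilon$ and $\|u\|_M^2=u^\top Mu$. Positive constants $c,C$ depend only on $\varepsilon$, and $c_\kappa,C_\kappa$ only on $(\varepsilon,\kappa)$. Their values may change from line to line.

## 3 STABILITY UNDER A SCHEDULE

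For a constant schedule, contraction gives
$$\mathbb E\|\Delta_t\|\le\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{2G}{\mu n}\tag{3.1}$$
for both algorithms and all $t$ (Anonymous, 2026, Eqs. (A.8) and (B.4)). This is our baseline.

### 3.1 Deterministic PGD: the size of the transient

We say that a dataset has *initial radius* $D$ if $F(x_0)-F(x_\star)\le\mu D^2/2$. Define
$$\Lambda=\frac{L_HD}{\mu},\qquad \mathcal E=\kappa\log\Big(1+\frac{\sqrt\Lambda}{\kappa}\Big).$$
The upper bound measures $\Delta_t$ in the norm of a shifted Hessian.

**Proposition 3.1 (Shifted Hessian norm).** *Let $\mu I\preceq H\preceq LI$ and $0\le\lambda\le L$. For all vectors $\Delta,e$,*
$$\|\Delta-\gamma P_t(H\Delta+e)\|^2_{H+\lambda I}\le\Big(1-\frac{a\gamma\mu}2+\frac{75\gamma\lambda}a\Big)\|\Delta\|^2_{H+\lambda I}+12\gamma\|e\|^2 .$$

The shift costs $O(\gamma\lambda)$ per step. In exchange, a change of size $v$ in $H$ changes the squared norm by a factor of at most $1+v/\lambda$. Balancing these two costs produces the square root.

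**Theorem 3.2 (Deterministic upper bound).** *For every $\varepsilon$-schedule and all neighbors of initial radius $D$, PGD satisfies*
$$\sup_t\|\Delta_t\|\le Ce^{C\mathcal E}\frac G{\mu n}.$$

Both results are proved in Appendix A. The proof also covers two runs with different, possibly data-dependent, preconditioners $P_t,\widetilde P_t$ in the same spectral range. One then adds $\sup_t\|(P_t-\widetilde P_t)\nabla\widetilde F(\widetilde x_t)\|$ to $G/n$. The next theorem shows that the exponential factor is needed even when this sensitivity term is zero.

**Theorem 3.3 (Deterministic lower bound).** *Let $\varepsilon\le1/2$. Take any positive $\mu,L,L_H,G,D$ with $\min\{\kappa,\Lambda\}\ge C$, and any $\gamma$ satisfying the step-size condition. There are a problem on $\mathbb R^4$ with these constants and linear data losses, an initial point and an alternating schedule with the following property. For every $n\ge2G/(\mu D)$, some neighbors of initial radius $D$ satisfy*
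$$\sup_t\|\Delta_t\|\ge c\min\Big\{e^{c\mathcal E}\frac G{\mu n},\ \frac\mu{L_H}\Big\}.$$

The proof is in Appendix D. As an example, take $G=L=L_H=D=1$ and let $\mu$ be a small multiple of $1/\log^2n$. Either matrix used alone keeps the runs within $O(\log^2n/n)$, by (3.1). Alternating between them separates the runs by $\Omega(1/\log^2n)$.

### 3.2 Stochastic PSGD: a critical step size

The deterministic instability ends once both runs approach their minimizers. Gradient noise can sustain it indefinitely. Define
$$\gamma_\star=\frac{\mu^3}{L_H^2G^2}.$$
At this step size, the Hessian can vary by $\mu$ across the noise radius $G\sqrt{\gamma/\mu}$.

**Theorem 3.4 (Stochastic upper bounds).** *For every $\varepsilon$-schedule, initial point and pair of neighbors, PSGD satisfies*
$$\limsup_{t\to\infty}\mathbb E\|\Delta_t\|\le\frac{2G}{\mu n}+4G\sqrt{\frac{\kappa\gamma}{a\mu}}.\tag{3.2}$$
*If $\gamma\le c_\kappa\min\{1/L,\gamma_\star\}$, then*
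$$\limsup_{t\to\infty}\mathbb E\|\Delta_t\|\le C_\kappa\frac G{\mu n}.\tag{3.3}$$

**Theorem 3.5 (Stochastic lower bound).** *Let $\varepsilon\le1/2$. Take any positive $\mu,L,L_H,G$ with $\kappa\ge C$, and any $\gamma\ge C\gamma_\star$ satisfying the step-size condition. There are a problem on $\mathbb R^3$ with these constants and linear data losses, an initial point and an alternating schedule such that, for every $n\ge2$, some neighbors satisfy*
$$\liminf_{t\to\infty}\frac1t\sum_{i<t}\mathbb E\|\Delta_i\|\ge cG\sqrt{\frac\gamma\mu}.$$
*This holds under every coupling of the two runs.*

The proofs are in Appendices B and E. Bound (3.2) uses only the convergence of each run, so it also holds for independent runs. Above the critical step size, it is tight as $n\to\infty$, up to a factor depending on $(\varepsilon,\kappa)$.

Some lower bound on $\kappa$ is necessary in Theorems 3.3 and 3.5. If $\varepsilon\kappa<1$, then $\|I-\gamma P_tH\|\le1-\gamma\mu+\gamma\varepsilon L<1$ for every $\mu I\preceq H\preceq LI$, so all steps contract in the Euclidean norm.

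## 4 A STRONGLY CONVEX AMPLIFIER

Our examples contain a control coordinate $w$ that modulates the Hessian in the coordinates $(u,v)$. When this modulation is correlated with the schedule, small values of $(u,v)$ grow exponentially.

Fix $\varepsilon\le1/2$, a number $\vartheta\in(0,1]$, and a $C^3$ function $\sigma:\mathbb R\to\mathbb R$ that is bounded by $1$ together with its first three derivatives. With the absolute constant $c_0$ of Lemma 4.1, let
$$k=\frac6{c_0\varepsilon\vartheta},\qquad\tau=\frac1{1000k^4},\qquad h\ge\frac1\tau,\qquad\gamma\le\frac1{2h},\qquad T=\Big\lceil\frac\tau\gamma\Big\rceil .\tag{4.1}$$
Then $k\ge12$ and $\tau\le\gamma T\le2\tau$. For $w\in\mathbb R$ and $u,v\in\mathbb R^m$, define
$$\Psi(w,u,v)=\frac h2w^2+R-c_0\,\sigma(w)\frac{k\langle u,v\rangle}{1+R},\qquad R=\|u\|^2+k^2\|v\|^2 .$$
Write $\widehat R=\min\{R,1\}$, and group the coordinates into pairs $y^{(i)}=(u^{(i)},v^{(i)})$.

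**Lemma 4.1 (Regularity).** *There is an absolute $c_0\in(0,1]$ such that, for every $m$, the function $\Psi$ is $1$-strongly convex and $2h$-smooth, with $k^3$-Lipschitz Hessian. Its minimum is $\Psi(0)=0$, and $|\partial_w\Psi-hw|\le1$. Its gradient in each pair is $My^{(i)}$, where*
$$M=\begin{pmatrix}2+\beta&-k\alpha\\-k\alpha&k^2(2+\beta)\end{pmatrix}.$$
*The scalars $\alpha,\beta$ depend on $(w,u,v)$ but not on $i$. They satisfy $|\alpha|\le1$, $|\alpha-c_0\sigma(w)|\le\widehat R$ and $|\beta|\le\min\{\widehat R,1/4\}$.*

Let $M_t,\widehat R_t$ be these quantities along any sequence $(w_t,u_t,v_t)$. Suppose one pair $y_t=(y_{t,1},y_{t,2})$ evolves as
$$y_{t+1}=(I-\gamma B_tM_t)y_t+\gamma b_tB_te_1,\qquad B_t=\begin{pmatrix}1&\varepsilon s_t\\\varepsilon s_t&1\end{pmatrix},\qquad b_t\ge0 .\tag{4.2}$$

**Lemma 4.2 (Amplification).** *Suppose $y_0$ lies in the cone $\mathcal C=\{|y_2|\le y_1\}$. Then $y_t\in\mathcal C$ for all $t$, and*
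$$y_{t+1,1}\ge(1-9\gamma k^2)y_{t,1}+\gamma b_t.\tag{4.3}$$
*If a period starts at $t_0$ and $y_{t_0,1}>0$, then*
$$\log\frac{y_{t_0+2T,1}}{y_{t_0,1}}\ge\gamma\sum_{t=t_0}^{t_0+2T-1}\Big[3+\pi_t\big(\sigma(w_t)-\vartheta s_t\big)-3k^2\widehat R_t\Big],\tag{4.4}$$
*where $|\pi_t|\le2k$ and $\pi_t$ depends only on $t$ and $y_{t_0}$.*

Both lemmas are proved in Appendix C. It remains to make $\sigma(w_t)$ follow $\vartheta s_t$, and the schedule itself achieves this. In PGD, it diverts part of the gradient of a slowly converging coordinate into $w$, with sign $s_t$. In PSGD, it changes the learning rate of $w$, and hence its variance.

## 5 GENERALIZATION

Let $S$ be an i.i.d. sample, with $\ell$ measurable and $\mathbb E|\ell(x_0,z)|<\infty$. Write $\mathcal R(x)=\mathbb E_zf(x,z)$ and
$$\mathrm{gen}_t=\mathbb E[\mathcal R(x_t)-F(x_t)].$$

**Theorem 5.1 (Generalization of PGD).**

1. *If every dataset has initial radius $D$, then $\sup_t|\mathrm{gen}_t|\le Ce^{C\mathcal E}G^2/(\mu n)$ for every $\varepsilon$-schedule.*
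2. *Assume the conditions of Theorem 3.3 and $D\ge2G/\mu$. In the example of that theorem, every dataset has initial radius $D$. There are a distribution and a time $t$ with $\mathrm{gen}_t\ge ce^{c\mathcal E}G^2/(\mu n)$ for all sufficiently large $n$.*

**Theorem 5.2 (Generalization of PSGD).**

1. *For every $\varepsilon$-schedule, $\limsup_t\mathrm{gen}_t\le C_\kappa G^2(\gamma+1/(\mu n))$. If $\gamma\le c_\kappa\min\{1/L,\gamma_\star\}$, then $\limsup_t|\mathrm{gen}_t|\le C_\kappa G^2/(\mu n)$.*
2. *Assume the conditions of Theorem 3.5. For all sufficiently large $n$, there are a problem with these constants in dimension $1+n2^{n+1}$, a distribution, an initial point and an alternating schedule with $\limsup_t\mathrm{gen}_t\ge c\gamma G^2$.*

The upper bounds are proved in Appendix B.2, and the lower bounds in Appendices D and E.3.

## 6 RELATED WORK

**Stability with a fixed preconditioner.** Our assumptions and the integrated Hessians in our proofs come from Anonymous (2026). Vary et al. (2026) prove on-average stability bounds for a fixed preconditioner. They also give a spectral alignment condition under which a step contracts in a norm independent of $P$. Our upper bounds need no alignment.

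**Instability of first-order methods.** Attia & Koren (2021) prove that Nesterov's method is exponentially unstable on smooth convex losses. The closest construction to ours is that of Vansover-Hager et al. (2026), who show that mirror descent with a well-conditioned mirror map can amplify an initial perturbation exponentially. They use a clock coordinate to vary the transverse Hessian together with the metric, and our amplifier shares that idea. Their theorem concerns deterministic updates for a convex objective on a bounded set, and its statement does not constrain third derivatives. We work with globally strongly convex objectives under a given $L_H$, match the exponent from above, and treat long-term stochastic behavior and generalization. Instability caused by switching between stable linear systems is classical (Liberzon, 2003). Banman et al. (2022) study parametric resonance in momentum SGD under covariate shift.

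**Proof techniques.** Freezing a Lyapunov function is a standard approach to slowly varying systems (Desoer, 1969). Our shift has the same square-root scale as the one in regularized Newton methods (Mishchenko, 2023). Weighting a distance by an exponential of the energy, as in Appendix B, follows Hairer & Mattingly (2008). The unobserved coordinate in Appendix E.3 is the device of Shalev-Shwartz et al. (2010).

## 7 CONCLUSION

Fixed-preconditioner stability bounds extend to schedules with two changes, both necessary when $\kappa$ and $\Lambda$ are large. The deterministic transient acquires a factor $e^{\Theta(\mathcal E)}$. Long-term $O(1/n)$ stability of PSGD requires $\gamma=O(\gamma_\star)$.

We have not optimized the dependence on $\varepsilon$, and the stochastic bounds match only for fixed $\kappa$. Our examples use a nonquadratic regularizer and a designed schedule. They limit any theory covering general schedules, but they do not show that a particular adaptive method is unstable.

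## A PROOFS OF THE DETERMINISTIC UPPER BOUND

### A.1 Generalities

**Rescaling.** Replace $f$ by $\nu\rho^2f(\cdot/\rho,z)$, $x_0$ by $\rho x_0$ and $\gamma$ by $\gamma/\nu$. This multiplies iterates by $\rho$ and risks by $\nu\rho^2$, and it maps
$$(\mu,L,G,L_H)\mapsto(\nu\mu,\ \nu L,\ \nu\rho G,\ \nu L_H/\rho).\tag{A.1}$$

**Bounded iterates.** Both algorithms have the form $x^+=x-\gamma P_t(\nabla r(x)+e)$ with $\|e\|\le G$. Smoothness and $\gamma LP_t^2\preceq P_t$ give
$$r(x^+)\le r(x)-\tfrac\gamma2\|\nabla r(x)\|_{P_t}^2+\tfrac\gamma2\|e\|_{P_t}^2 .$$
Since $\|\nabla r\|^2\ge2\mu(r-\min r)$, every path satisfies
$$r(x_t)-\min r\le\max\{r(x_0)-\min r,\ G^2/(a\mu)\}.\tag{A.2}$$

**Differences.** Define
$$H_{i,t}=\int_0^1\nabla^2f_i(\widetilde x_t+s\Delta_t)\,ds,\qquad H_t=\frac1n\sum_iH_{i,t},\qquad\delta_t=\nabla f_j(\widetilde x_t)-\nabla\widetilde f_j(\widetilde x_t).$$
These matrices have spectrum in $[\mu,L]$, and $\|\delta_t\|\le2G$. Also $\|\nabla F(\widetilde x_\star)\|\le2G/n$, so $\|x_\star-\widetilde x_\star\|\le2G/(\mu n)$. We write $\Phi_t=F(x_t)-F(x_\star)$, and $\widetilde\Phi_t$ for the second run.

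### A.2 Proof of Proposition 3.1

Let $q=H\Delta$, $\Delta^+=\Delta-\gamma P_t(q+e)$ and $V=\|\Delta\|^2_{H+\lambda I}$. Since $\gamma P_tHP_t\preceq P_t$,
$$\|\Delta^+\|_H^2\le\|\Delta\|_H^2-\gamma\|q\|_{P_t}^2+\gamma\|e\|_{P_t}^2\le\|\Delta\|_H^2-a\gamma\|q\|^2+2\gamma\|e\|^2 .$$
Since $\|P_t\|\le2$ and $\gamma\|q\|\le\|\Delta\|$,
$$\|\Delta^+\|^2\le\|\Delta\|^2+12\gamma\|\Delta\|\|q\|+4\gamma\|\Delta\|\|e\|+8\gamma^2\|e\|^2 .$$
Add $\lambda$ times the second inequality to the first. Young's inequality and $\gamma\lambda\le1$ give
$$\|\Delta^+\|^2_{H+\lambda I}\le V-\frac{a\gamma}2\|q\|^2+\Big(\frac{72}a+2\Big)\gamma\lambda^2\|\Delta\|^2+12\gamma\|e\|^2 .$$
To conclude, use $\lambda\|\Delta\|^2\le V$ and $\|q\|^2\ge\mu\|\Delta\|_H^2\ge(\mu-\lambda)V$. ∎

### A.3 Proof of Theorem 3.2

Rescale so that $\mu=1$. We have $\Delta_{t+1}=\Delta_t-\gamma P_t(H_t\Delta_t+e_t)$ with $e_t=\delta_t/n$. If the runs use different preconditioners, add $P_t^{-1}(P_t-\widetilde P_t)\nabla\widetilde F(\widetilde x_t)$ to $e_t$. Let $\eta=\sup_t\|e_t\|$.

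**Bounding the motion of the Hessian.** The descent inequality $\Phi_{t+1}\le\Phi_t-\frac\gamma2\|\nabla F(x_t)\|^2_{P_t}$ gives
$$\Phi_t\le e^{-a\gamma t}\Phi_0,\qquad\|x_{t+1}-x_t\|^2\le4\gamma(\Phi_t-\Phi_{t+1}).$$
The first of these implies
$$\sum_te^{3a\gamma t/4}(\Phi_t-\Phi_{t+1})\le\int_0^{\Phi_0}(\Phi_0/s)^{3/4}ds=4\Phi_0 .$$
As $\sum_te^{-a\gamma t/4}\le5/(a\gamma)$, Cauchy–Schwarz yields $\sum_te^{a\gamma t/4}\|x_{t+1}-x_t\|\le\sqrt{40/a}\,D$. The same holds for the second run. By A 2.3,
$$v_t:=\|H_{t+1}-H_t\|\le\tfrac{L_H}2\big(\|x_{t+1}-x_t\|+\|\widetilde x_{t+1}-\widetilde x_t\|\big),$$
so $\sum_te^{a\gamma t/4}v_t\le\sqrt{40/a}\,\Lambda$.

**The case $\Lambda\le\kappa^2$.** Set $\lambda_t=\sqrt\Lambda\,e^{-a\gamma t/4}\le L$ and $V_t=\|\Delta_t\|^2_{H_t+\lambda_tI}$. We have
$$H_{t+1}+\lambda_{t+1}I\preceq(1+v_t/\lambda_t)(H_t+\lambda_tI).$$
Proposition 3.1 therefore gives
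$$V_{t+1}\le\exp\Big(\frac{v_t}{\lambda_t}+\frac{75\gamma\lambda_t}a\Big)\big(e^{-a\gamma/2}V_t+12\gamma\eta^2\big).$$
Both $\sum_tv_t/\lambda_t$ and $\sum_t\gamma\lambda_t$ are at most $C\sqrt\Lambda$. Hence
$$\|\Delta_t\|^2\le V_t\le e^{C\sqrt\Lambda}\big(V_0+36\eta^2/a\big).\tag{A.3}$$
This argument did not use $\Delta_0=0$. Here $V_0=0$ and $\mathcal E\ge\sqrt\Lambda\log2$, which proves the claim in this case.

**The case $\Lambda>\kappa^2$.** Let $t_1=\lceil\frac4{a\gamma}\log(\sqrt\Lambda/\kappa)\rceil$. From $\|\Delta_{t+1}\|\le(1+2\gamma\kappa)\|\Delta_t\|+2\gamma\eta$ we get, for $t\le t_1$,
$$\|\Delta_t\|\le(\eta/\kappa)e^{2\gamma\kappa t_1}\le(\eta/\kappa)e^{C\mathcal E}.$$
Restarted at $t_1$, both runs have initial radius $D\kappa^2/\Lambda$. Apply (A.3) from that time, with $\kappa^2$ in place of $\Lambda$ and $V_0\le2\kappa\|\Delta_{t_1}\|^2$. The claim follows because $\mathcal E\ge\kappa\log2$. ∎

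## B PROOFS OF THE STOCHASTIC AND STATISTICAL UPPER BOUNDS

Let $\mathbb E_t$ denote conditioning on $I_0,\dots,I_{t-1}$.

### B.1 Proof of Theorem 3.4

**Proving (3.2).** The noise $\nabla f_{I_t}(x_t)-\nabla F(x_t)$ is conditionally centered, with norm at most $2G$ and second moment at most $G^2$. Smoothness gives $\mathbb E_t\Phi_{t+1}\le(1-a\gamma\mu)\Phi_t+2L\gamma^2G^2$. Thus
$$\limsup_t\mathbb E\|x_t-x_\star\|^2\le\frac{4\kappa\gamma G^2}{a\mu}.\tag{B.1}$$
The triangle inequality through $x_\star$ and $\widetilde x_\star$ proves (3.2).

**Setting up (3.3).** Let $\Gamma=\max\{1,L_HG/\mu^2\}$ and rescale so that $\mu=G=1$. Then $L_H\le\Gamma$ and $\gamma\Gamma^2\le c_\kappa$. Define
$$H=\int_0^1\nabla^2F\big(\widetilde x_\star+s(x_\star-\widetilde x_\star)\big)ds,\qquad d_t=\|\Delta_t\|_H,$$
$$U_t=\Phi_t+\widetilde\Phi_t,\qquad K=4\kappa^2\Gamma^2/a^2,\qquad W_t=e^{KU_t}.$$
By the choice of $c_\kappa$, we may take $K\gamma$ as small as needed in terms of $(\varepsilon,\kappa)$. We show that $d_tW_t$ contracts in expectation.

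**Bounding the energy.** Apply smoothness to both runs and use $2\Phi_t\le\|\nabla F(x_t)\|^2\le2\kappa\Phi_t$. For small $\gamma$,
$$U_{t+1}\le(1-a\gamma)U_t+Z_t+C_\kappa\gamma^2,\qquad\mathbb E_tZ_t=0,\qquad|Z_t|\le C_\kappa\gamma\sqrt{U_t},$$
where $Z_t$ collects the first-order noise terms. Maximizing $C_\kappa\sqrt U-aU$ over $U$ shows that $U_{t+1}\le U_t+C_\kappa\gamma$. Hence $W_{t+1}\le2W_t$.

**Bounding the distance.** We have
$$\Delta_{t+1}=(I-\gamma P_tH_{I_t,t})\Delta_t-\gamma\mathbf 1_{\{I_t=j\}}P_t\delta_t .$$
Define $X_t$ by $\|(I-\gamma P_tH_{I_t,t})\Delta_t\|_H^2=(1+2X_t)d_t^2$, with $X_t=-a\gamma$ if $d_t=0$. Then $|X_t|\le C_\kappa\gamma$ and
$$d_{t+1}\le e^{X_t}d_t+C_\kappa\gamma\mathbf 1_{\{I_t=j\}} .$$
Assumption A 2.3 gives $\|H_t-H\|\le\Gamma\sqrt{U_t}$. Also $\langle H\Delta_t,P_tH\Delta_t\rangle\ge ad_t^2$. Therefore
$$\mathbb E_tX_t\le-a\gamma+2\kappa\gamma\Gamma\sqrt{U_t}+C_\kappa\gamma^2\le-\frac{a\gamma}2+\frac{a\gamma}2KU_t+C_\kappa\gamma^2 .$$

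**Combining the estimates.** Apply Hoeffding's lemma conditionally, first to $X_t+KZ_t$ and then to $KZ_t$. With $\omega_t=C_\kappa K\gamma^2(1+KU_t)$,
$$\mathbb E_t[e^{X_t}W_{t+1}]\le W_t\exp\Big(-\frac{a\gamma}2(1+KU_t)+\omega_t\Big)\le e^{-a\gamma/4}W_t,$$
$$\mathbb E_tW_{t+1}\le W_t\exp(-a\gamma KU_t+\omega_t)\le e^{a\gamma/2}W_t^{1-a\gamma/2}.$$
The second line and Jensen's inequality give $\limsup_t\mathbb EW_t\le e$. The first line and $W_{t+1}\le2W_t$ give
$$\mathbb E[d_{t+1}W_{t+1}]\le e^{-a\gamma/4}\,\mathbb E[d_tW_t]+\frac{C_\kappa\gamma}n\,\mathbb EW_t .$$
Since $\|\Delta_t\|\le d_tW_t$, this proves (3.3). ∎

### B.2 Proof of the first parts of Theorems 5.1 and 5.2

Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy. Exchangeability gives
$$\mathrm{gen}_t=\frac1n\sum_i\mathbb E\big[\ell(x_t(S^{(i)}),z_i)-\ell(x_t(S),z_i)\big].$$
As $\ell$ is $G$-Lipschitz, Theorem 3.2 and (3.3) give the two $O(1/n)$ bounds. For the second one, (A.2) justifies the reverse Fatou lemma over datasets.

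For the remaining bound, let $x_{\rm opt}$ minimize $\mathcal R$. The same identity gives $\mathbb E[\mathcal R(x_\star)-F(x_\star)]\le2G^2/(\mu n)$. Since $\mathbb EF(x_\star)\le\mathcal R(x_{\rm opt})$, strong convexity then gives $\mathbb E\|x_\star-x_{\rm opt}\|^2\le4G^2/(\mu^2n)$. Finally,
$$\mathrm{gen}_t\le\mathbb E[\mathcal R(x_t)-\mathcal R(x_{\rm opt})]+\mathbb E[\mathcal R(x_\star)-F(x_\star)].$$
The first term is at most $L\,\mathbb E\|x_t-x_\star\|^2+L\,\mathbb E\|x_\star-x_{\rm opt}\|^2$, and (B.1) completes the proof. ∎

## C PROOFS FOR THE AMPLIFIER

### C.1 Proof of Lemma 4.1

Use the variables $(u,v')$ with $v'=kv$. For $0\le i\le3$, the $i$-th derivative of $\langle u,v'\rangle$ has norm $O((1+R)^{1-i/2})$, and that of $(1+R)^{-1}$ has norm $O((1+R)^{-1-i/2})$. The implied constants do not depend on $m$. By the product rule, some absolute $c_0\le1$ makes the first three derivatives of $c_0\sigma(w)\langle u,v'\rangle/(1+R)$ at most $1$ in norm.

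Returning to $(w,u,v)$ gives $|\partial_w\Psi-hw|\le1$, $\|\nabla^3\Psi\|\le k^3$ and
$$\mathrm{diag}(h-1,\ I,\ k^2I)\preceq\nabla^2\Psi\preceq\mathrm{diag}(h+1,\ 3I,\ 3k^2I).$$
Direct differentiation gives $\nabla\Psi(0)=0$ and the formula for $M$, with
$$\alpha=\frac{c_0\sigma(w)}{1+R},\qquad\beta=\frac{2c_0\sigma(w)k\langle u,v\rangle}{(1+R)^2}.$$
The stated bounds follow, using $2k|\langle u,v\rangle|\le R$. ∎

### C.2 Proof of Lemma 4.2

**Invariance of the cone.** For later use we allow a shift $\lambda\in[0,1]$. We have $\|B_t(M_t+\lambda I)\|\le6k^2$.

In the coordinates $Y=(y_1+y_2,\ y_1-y_2)/\sqrt2$, the cone $\mathcal C$ is the nonnegative quadrant and $B_t=\mathrm{diag}(1+\varepsilon s_t,1-\varepsilon s_t)$. The off-diagonal entries of $M_t+\lambda I$ equal $-(2+\beta_t)(k^2-1)/2\le-2$. Since $6\gamma k^2\le1/2$,
$$\text{all entries of }I-\gamma B_t(M_t+\lambda I)\text{ lie in }[\gamma,2]\text{ in these coordinates.}\tag{C.1}$$
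Also $B_te_1\in\mathcal C$, so the cone is invariant. Inequality (4.3) follows from $\|y\|\le\sqrt2\,y_1$ on $\mathcal C$.

**Growth over a period.** Write $y_{t_0}=y_{t_0,1}\,p$, where $p=(1,\varphi)^\top$ and $|\varphi|\le1$. The forcing terms contribute a vector of $\mathcal C$ to $y_{t_0+2T}$. Hence the ratio in (4.4) is at least
$$1+X:=e_1^\top\prod_t(I-\gamma B_tM_t)\,p,$$
where the product is ordered in time.

Put $\eta=12k^2\gamma T\le24k^2\tau\le1/4$. The product differs from $I-\gamma\sum_tB_tM_t$ by at most $e^\eta-1-\eta\le\eta^2$ in norm, so $|X|\le2\eta$. Using $\log(1+X)\ge X-X^2$,
$$\log(1+X)\ge-\gamma\sum_te_1^\top B_tM_tp-6\eta^2 .$$
The choice of $\tau$ gives $6\eta^2\le2\gamma T$. Next,
$$-e_1^\top B_tM_tp=k\alpha_t(\varepsilon s_t+\varphi)-2-\beta_t-\varepsilon s_tk^2(2+\beta_t)\varphi .$$
The terms $2\varepsilon s_tk^2\varphi$ cancel over the period. Replacing $(\alpha_t,\beta_t)$ by $(c_0\sigma(w_t),0)$ costs at most $(1+k)^2\widehat R_t\le3k^2\widehat R_t$. With $\pi_t=kc_0(\varepsilon s_t+\varphi)$, we obtain
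$$\log(1+X)\ge\gamma\sum_t\big[\pi_t\sigma(w_t)-3-3k^2\widehat R_t\big].$$
The average of $\pi_t\vartheta s_t$ over the period is $kc_0\varepsilon\vartheta=6$, which gives (4.4). ∎

## D PROOFS OF THE DETERMINISTIC LOWER BOUNDS

We prove Theorem 3.3 and the second part of Theorem 5.1, first in the units of Section 4.

**Construction.** Choose $\sigma$ odd, with $\sigma(w)=1$ for $w\ge\bar w$, where $\bar w\ge1$ is an absolute constant. Set $\vartheta=1$ and $h=8k\log(4/\varepsilon)/\tau$. For $N\ge1$, $g>0$ and $x=(\theta,w,u,v)\in\mathbb R^4$, let
$$r(x)=\frac{\theta^2}{2N}+\Psi(w,u,v),\qquad\ell(x,z)=-zu\quad(|z|\le g),\qquad P_t=\mathrm{diag}(B_t,B_t).$$
Write $A_t=-\theta_t/N$ and $A_*=8h\bar w/\varepsilon$. Start from $w=u=v=0$ with $A_0\ge2A_*$, and set
$$\Theta=\frac N4\log\frac{A_0}{A_*}.$$

**Step 1: the control follows the schedule.** Let $e_t=\partial_w\Psi(w_t,u_t,v_t)-hw_t$, so that $|e_t|\le1$. For every dataset,
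$$A_{t+1}=A_t-\frac\gamma N\big(A_t-\varepsilon s_t(hw_t+e_t)\big),\qquad w_{t+1}=(1-\gamma h)w_t+\gamma(\varepsilon s_tA_t-e_t).$$
Put $\omega_t=hw_t/A_t$. We claim that $|\omega_t|\le1$ and $A_t\ge A_0e^{-4\gamma t/N}\ge A_*$ whenever $\gamma t\le\Theta$.

Assume this at time $t$. Then $\varepsilon|hw_t+e_t|\le A_t$, so $(1-2\gamma/N)A_t\le A_{t+1}\le A_t$. In particular $1\le A_t/A_{t+1}\le1+4\gamma/N$. Now
$$\omega_{t+1}=\frac{A_t}{A_{t+1}}\Big[(1-\gamma h)\omega_t+\gamma h\Big(\varepsilon s_t-\frac{e_t}{A_t}\Big)\Big],$$
and the bracket has modulus at most $1$. Therefore
$$\omega_{t+1}=(1-\gamma h)\omega_t+\gamma h(\varepsilon s_t+e'_t),\qquad|e'_t|\le\frac1{A_*}+\frac4{hN}\le\frac\varepsilon4 .$$
This closes the induction.

It also shows that $s_t\omega_t\ge3\varepsilon/4-2e^{-\gamma hi}$ when $t$ is $i$ steps into a phase. Once $\gamma hi\ge\log(4/\varepsilon)$, we get $s_tw_t\ge\varepsilon A_*/(4h)\ge\bar w$, and so $\sigma(w_t)=s_t$. The remaining steps form a fraction at most $2\log(4/\varepsilon)/(h\tau)=1/(4k)$ of the phase.

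**Step 2: growth.** Suppose the sample mean $b$ of the $z_i$ is positive. Then $(u_t,v_t)$ follows (4.2) with $b_t=b$, and (4.3) gives $u_{2T}\ge\tau b$.

Let $t_*$ be the last multiple of $2T$ with $\gamma t_*\le\Theta$. It is positive because $\Theta>4\tau$. By Step 1, the middle term of (4.4) averages at least $-1$ in each period before $t_*$. If $R_t\le1/(3k^2)$ for all $t\le t_*$, the last term is also at least $-1$, and
$$u_{t_*}\ge\tau b\,e^{\Theta-8\tau}\ge\frac\tau2\,be^\Theta.\tag{D.1}$$
Otherwise some $u_t$ exceeds $1/(3k^2)$, since $R_t\le2k^2u_t^2$ on $\mathcal C$.

Take $S=(g,0,\dots,0)$ and $\widetilde S=(0,\dots,0)$. The second run has $u=v=0$ at all times. Thus
$$\sup_t\|\Delta_t\|\ge c\min\{1,\ ge^\Theta/n\}.\tag{D.2}$$

**Step 3: the generalization gap.** Let $z$ be uniform on $\{\pm g\}$, so that $\mathrm{gen}_{t_*}=\mathbb E[b\,u_{t_*}]$. The dynamics are invariant under $(u,v,b)\mapsto-(u,v,b)$. Together with cone invariance, this gives $b\,u_{t_*}\ge0$ for every sample.

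By continuity in $b$, there is $b_0>0$, independent of $n$, such that $\max_{t\le t_*}R_t\le1/(3k^2)$ whenever $|b|\le b_0$. Since $\mathbb Eb^2=g^2/n$ and $\mathbb Eb^4\le3g^4/n^2$, (D.1) gives, for large $n$,
$$\mathrm{gen}_{t_*}\ge\frac\tau2e^\Theta\,\mathbb E\big[b^2\mathbf 1_{\{|b|\le b_0\}}\big]\ge\frac{\tau e^\Theta g^2}{4n}.\tag{D.3}$$

**Step 4: matching the constants.** Given $(\mu,L,L_H,G,D)$, apply (A.1) with
$$N=c_1\min\{\kappa,\sqrt\Lambda\},\qquad\nu=N\mu,\qquad\rho=\frac{k^3\nu}{L_H},\qquad g=\frac G{\nu\rho},\qquad\theta_0=-\frac D{2\rho},$$
where $c_1=\min\{1/(2h),(4k^3A_*)^{-1/2}\}$. The hypothesis $\min\{\kappa,\Lambda\}\ge C$ ensures $N\ge1$.

The rescaled problem is $\mu$-strongly convex and has smoothness $2hN\mu\le L$. Its Hessian is $L_H$-Lipschitz and its data losses are $G$-Lipschitz. The prescribed step $\gamma$ corresponds to the step $\gamma\nu\le N/\kappa\le1/(2h)$ before rescaling, as (4.1) requires.

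If the mean data gradient has norm $G'$, the initial suboptimality is at most $\mu D^2/8+G'^2/(2\mu)$. So the dataset has initial radius $D$ whenever $G'\le\mu D/2$. This covers the two neighbors when $n\ge2G/(\mu D)$, and all datasets when $D\ge2G/\mu$.

Finally,
$$\frac{A_0}{A_*}=\frac\Lambda{2k^3A_*N^2}\ge2\max\Big\{1,\frac\Lambda{\kappa^2}\Big\}.$$
Hence $\Theta\ge c\mathcal E$ and $\Theta\ge(N\log2)/4$, so $e^\Theta/N\ge ce^{c\mathcal E}$. Multiply (D.2) by $\rho\ge\mu/L_H$ and (D.3) by $\nu\rho^2$ to obtain both claims. ∎

## E PROOFS OF THE STOCHASTIC LOWER BOUNDS

### E.1 Noise keeps the amplifier active

In the units of Section 4, take $r=\Psi$ with
$$\sigma(w)=\tfrac12\big(e^{-1/2}\cosh(\varepsilon/2)-\cos w\big),\qquad\vartheta=\tfrac12e^{-1/2}\sinh(\varepsilon/2).$$
Let $P_t$ act as $p_t=1+\varepsilon s_t$ on $w$ and as $B_t$ on each pair. These choices give $\mathbb E\sigma(w)=\vartheta s_t$ for a centered Gaussian $w$ of variance $p_t$.

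Set $g=\sqrt{2h/\gamma}$ and $w_0=0$. Each example contains a number $\xi\in[-2,2]$, and its data loss depends on $w$ only through a term $-g\xi w$. We call a dataset *balanced* if the empirical mean $\bar\xi$ and variance $\varsigma^2$ of these numbers satisfy $g|\bar\xi|\le1$ and $|\varsigma^2-1|\le1/h$.

**Lemma E.1.** *There are $h$ and $\gamma_0$, depending only on $\varepsilon$, with the following property. Run PSGD with $\gamma\le\gamma_0$ on a balanced dataset. Suppose some pair starts in $\mathcal C$ and follows (4.2). Suppose also that, at some fixed multiple $t_1$ of $2T$, its first coordinate is positive with probability at least $1/2$. Then*
$$\liminf_{t\to\infty}\frac1t\sum_{i<t}\mathbb E\widehat R_i\ge\frac1{3k^2}.$$

*Proof.* All $O(\cdot)$ constants in this proof are absolute.

**Reduction to a linear process.** Define $w'_0=0$ and
$$w'_{t+1}=(1-\gamma hp_t)w'_t+\gamma p_tg(\xi_{I_t}-\bar\xi).$$
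The recursion for $w_t$ has an additional term of modulus at most $2\gamma p_t$, so $|w_t-w'_t|\le2/h$. Also $\mathbb E(w'_{t+1})^2\le(1-\gamma hp_t)\mathbb E(w'_t)^2+2\gamma hp_t^2\varsigma^2$, so $\mathbb E(w'_t)^2\le6$.

**The law within a phase.** Let a phase start at $t'$, and write $p=p_{t'}$ and $q=1-\gamma hp$. For $i<T$, the difference $w'_{t'+i}-q^iw'_{t'}$ is a weighted sum of independent copies of $\xi_I-\bar\xi$, independent of the past. The weights $a_l=p\sqrt{2\gamma h}\,q^l$, $l<i$, satisfy
$$\sum_{l<i}a_l^2=\frac{p(1-q^{2i})}{1-\gamma hp/2},\qquad\sum_{l<i}a_l^3=O(\sqrt{\gamma h}).$$
By Taylor's formula, the characteristic function at $1$ of the $l$-th summand is $e^{-a_l^2\varsigma^2/2}+O(a_l^3)$. All these factors have modulus at most $1$, so the errors add when we multiply them. Since $\sigma$ is Lipschitz,
$$\big|\mathbb E_{t'}\sigma(w_{t'+i})-\vartheta s_{t'}\big|=O\Big(\frac1h+\sqrt{\gamma h}+e^{-\gamma hi/2}(1+|w'_{t'}|)\Big).$$
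The expectation of the right side, averaged over the phase, is $O(\sqrt{\gamma h}+1/(h\tau))$. Choose $h\ge1/\tau$, and then $\gamma_0\le1/(2h)$, to make this at most $1/(4k)$.

**Conclusion.** Let $\mathcal A=\{y_{t_1,1}>0\}$. On $\mathcal A$, the first coordinate stays positive by (4.3). Multiply (4.4) by $\mathbf 1_{\mathcal A}$, sum over the periods from $t_1$ to a later multiple $t$ of $2T$, and take expectations. Each $\mathbf 1_{\mathcal A}\pi_i$ is known at the start of its phase and is bounded by $2k$. Therefore
$$\frac{\mathbb E\big[\mathbf 1_{\mathcal A}\log(y_{t,1}/y_{t_1,1})\big]}{\gamma(t-t_1)}\ge\frac32-\frac12-\frac{3k^2}{t-t_1}\sum_{i=t_1}^{t-1}\mathbb E\widehat R_i .$$
The numerator on the left is bounded above uniformly in $t$. Indeed, the iterates are bounded by (A.2), and $y_{t_1,1}$ takes finitely many values. Letting $t\to\infty$ proves the lemma. ∎

### E.2 Proof of Theorem 3.5

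Take $m=1$, $x_0=0$, $z=(\xi,\zeta)\in[-2,2]\times\{0,1\}$ and
$$\ell(x,z)=-g(\xi w+\zeta u).$$
Choose $\xi_1,\dots,\xi_n$ with mean $0$ and variance $1$, using pairs of opposite values and one zero if $n$ is odd. Let all $\zeta_i$ vanish in $\widetilde S$, and change $\zeta_j$ to $1$ in $S$.

The run on $\widetilde S$ has $u=v=0$ for every index sequence. The run on $S$ follows (4.2) with $b_t=g\mathbf 1_{\{I_t=j\}}$. By (4.3), $u_t>0$ once $j$ has been drawn, so Lemma E.1 applies with $t_1$ large. Under any coupling, $\|\Delta_t\|\ge\sqrt{R_t}/k\ge\widehat R_t/k$. The time average of $\mathbb E\|\Delta_t\|$ therefore has lower limit at least $1/(3k^3)$.

**Matching the constants.** We use bounds that also hold for the example of Appendix E.3: gradient bound $3g$, smoothness $2h+1$ and Hessian-Lipschitz constant $k^3+3$. Given the prescribed constants and step $\gamma$, run the construction with step $\gamma\mu$ and apply (A.1) with
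$$\nu=\mu,\qquad\rho=\frac G{3\mu g}=G\sqrt{\frac\gamma{18h\mu}}.\tag{E.1}$$
If $\kappa\ge\max\{2h+1,1/\gamma_0\}$, the smoothness is at most $L$ and $\gamma\mu\le\gamma_0$. The remaining condition $(k^3+3)\mu/\rho\le L_H$ is equivalent to $\gamma\ge18h(k^3+3)^2\gamma_\star$. Distances are multiplied by $\rho$, which proves the theorem. ∎

### E.3 Proof of the second part of Theorem 5.2

**Construction.** Take $m=n2^n$ and let $z=(\xi,\zeta)$ be uniform on $\{\pm1\}\times\{0,1\}^m$. Set
$$\ell(x,z)=-g\xi w+\psi(y,\zeta),\qquad\psi(y,\zeta)=\Big(1+\sum_i\zeta^{(i)}\|y^{(i)}\|^2\Big)^{1/2}-1 .$$
The function $\psi(\cdot,\zeta)$ is convex, $1$-Lipschitz and $1$-smooth, with $3$-Lipschitz Hessian. Start every pair at $(m^{-1/2},0)$. Then $r(x_0)=1$, so (A.2) bounds the iterates uniformly in $t$, $n$ and the data.

Call an index $i$ *free* if $\zeta^{(i)}=0$ in all $n$ examples. Call the sample *good* if it is balanced and has a free index. A free index exists with probability at least $1-e^{-n}$. Moreover $\mathbb E\bar\xi^2=1/n$ and $\varsigma^2=1-\bar\xi^2$. Hence the sample is good with probability $1-o(1)$.

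Fix a good sample. A free pair follows (4.2) with $b_t=0$, so Lemma E.1 applies with $t_1=0$.

**The other pairs vanish.** A pair $i$ that is not free follows the same recursion with $M_t$ replaced by $M_t+\lambda_tI$, where
$$\lambda_t=\frac{\zeta^{(i)}_{I_t}}{1+\psi(y_t,\zeta_{I_t})}\in[0,1].$$
Since the iterates are bounded and every example is drawn infinitely often, $\sum_t\lambda_t=\infty$ almost surely.

Work in the coordinates of (C.1), with entrywise inequalities. Let $Y_t$ be a free pair and $Y'_t$ the pair $i$. By (C.1), the entries of $Y_t$ are positive with ratio at most $2/\gamma$. Hence $\gamma B_tY_t\ge c'Y_{t+1}$ for some $c'=c'(\gamma)\in(0,1)$. If $0\le Y'_t\le\eta Y_t$, then (C.1) gives
$$0\le Y'_{t+1}\le\eta\,(Y_{t+1}-\gamma\lambda_tB_tY_t)\le\eta(1-c'\lambda_t)Y_{t+1}.$$
As $Y'_0=Y_0$ and $Y_t$ is bounded, $Y'_t\to0$ almost surely. The empirical mean of $\psi(y_t,\cdot)$ thus tends to zero almost surely, and in expectation by bounded convergence.

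**The population loss stays large.** For every $\zeta$, either $\zeta$ or its complement selects at least half of $\|y\|^2$. Consequently
$$\mathbb E_\zeta\psi(y,\zeta)\ge\tfrac12\Big(\sqrt{1+\|y\|^2/2}-1\Big)\ge\tfrac1{10}\min\{\|y\|^2,1\}\ge\frac{\widehat R}{10k^2}.$$
By Lemma E.1, on each good sample the time-averaged expected contribution of $\psi$ to the gap has lower limit at least $1/(30k^4)$.

The iterates are bounded uniformly in $n$. So the samples that are not good contribute $o(1)$ in absolute value, and the linear term contributes $|\mathbb E[g\bar\xi w_t]|=O(n^{-1/2})$, both uniformly in $t$. Averaging over the finitely many samples gives $\limsup_t\mathrm{gen}_t\ge1/(60k^4)$ for large $n$. The rescaling (E.1) multiplies the gap by $\mu\rho^2=\gamma G^2/(18h)$, which completes the proof. ∎
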